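# Stochastic primal-dual splitting with an optimal number of calls to every oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Primal-dual splitting methods minimize convex functions assembled from simple terms by sums, linear compositions and infimal convolutions. For every such linear structure, we determine how often each term must be evaluated, whether through its gradient, the gradient of its conjugate or its proximity operator. The answer is governed by an explicit local condition number $\kappa_i$. For a proximal term, $\kappa_i=\|G_{ii}\|\,\|(G^{-1})_{ii}\|$, where $G$ is the quadratic part of the dual problem. A single-loop stochastic algorithm reaches accuracy $\epsilon$ with about $\sqrt{\kappa_i}\log(1/\epsilon)$ calls to term $i$, for all $i$ at once. In high dimension, every randomized algorithm needs about $\frac14\sqrt{\kappa_i-1}\log(1/\epsilon)$ such calls, even if all other terms are revealed. We also find the exact order when $\kappa_i$ is close to $1$, and the complexity up to one logarithm when $G$ is singular or unbounded.

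**Keywords:** Stochastic optimization, Operator splitting, Variance reduction, Duality, Oracle complexity, Lower bounds.

**Mathematics Subject Classifications (2020)**: 49M29, 65K10, 65Y20, 90C25.

## 1 Introduction

This paper determines the oracle complexity of the following structured problem.

**Problem 1.1** Let $\mathcal H,\mathcal G_1,\dots,\mathcal G_n$ be nonzero separable real Hilbert spaces and set $\mathcal G=\bigoplus_i\mathcal G_i$. Let $A\succeq0$ be a bounded self-adjoint operator on $\mathcal H$, and let $L=(L_1,\dots,L_n)\colon\mathcal H\to\mathcal G$ be bounded and linear. Let $\beta_i\in\left]0,+\infty\right]$, and let $f_i$ be a proper lower semicontinuous convex function on $\mathcal G_i$, with a $\beta_i$-Lipschitz gradient if $\beta_i<+\infty$. The primal problem is to

$$\underset{x\in\mathcal H}{\text{minimize}}\ \ \frac12\langle x\mid Ax\rangle+\sum_{i=1}^nf_i(L_ix).\tag{1.1}$$

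Set $B=\operatorname{diag}(\beta_i^{-1}\mathrm{Id})$ and $\varphi_i=f_i^\star-\|\cdot\|^2/(2\beta_i)$. When $A$ is invertible, the dual problem is to

$$\underset{y\in\mathcal G}{\text{minimize}}\ \ \frac12\langle y\mid Gy\rangle+\sum_{i=1}^n\varphi_i(y_i),\qquad G=LA^{-1}L^\star+B.\tag{1.2}$$

The operators are known, whereas the functions are available only through oracles.

A strongly convex term contributes its quadratic part to $A$, and an infimal convolution is written with auxiliary variables. Problem 1.1 therefore contains the convex minimization model of [7]. Conversely, every positive operator $G$ and every family of closed proper convex functions $\varphi_i$ occur in (1.2), including nonsmooth penalties and constraints.

**Prior and related work**: Vũ and Papadimitriou [23] consider a saddle point problem with one finite sum in the primal variable and another in the dual variable. Their aim is to solve it as cheaply as a single finite sum. For $N$ summands with smoothness $\mu$ and strong convexity $\theta$, they report $\mathcal O((N+\mu/\theta)\log(1/\epsilon))$ gradient calls. Behind this aim lies a general question: given the way in which the terms are combined, what is the least cost of each term, and can all these costs be attained together? Three lines of work give partial answers.

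(i) For a plain finite sum, the order $(N+\sqrt{N\mu/\theta})\log(1/\epsilon)$ is attained with gradients [2, 15] and with proximity operators [8]. Lower bounds appear in [15, 24], and nonuniform constants are treated in [13]. A further logarithmic gain is possible when $N\gg\mu/\theta$ [11].

(ii) For a general coupling, accelerated coordinate methods and their primal-dual relatives [3, 5, 16] have bounds of the form

$$\sum_i\sqrt{\|G_{ii}\|/\delta_i}\,\log(1/\epsilon),\qquad\text{where }\operatorname{diag}(\delta_i\mathrm{Id})\preceq G.\tag{1.3}$$

Related estimates involving leverage scores are given in [1]. The rates for Douglas–Rachford splitting in [10] depend on a global condition number.

(iii) Separate counts for the oracles of a saddle point problem are obtained in [14] for bilinear coupling, in [20] for nonlinear coupling, and in [19] for many blocks. These works concern smooth terms, and their lower bounds choose the coupling adversarially. Accelerated deterministic splitting with nonsmooth terms is developed in [21].

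To our knowledge, the complexity of (1.2) for a *prescribed* $G$ and arbitrary convex terms was not known. It turns out to be smaller than (1.3), by a factor as large as $\sqrt n$.

**Contribution**: We attach to each term a number $\kappa_i\ge1$ (Definition 2.2) and prove the following when $A$ and $G$ are invertible.

(i) One algorithm makes at most $2+\sqrt{\kappa_i}\log(2\Lambda^2/\epsilon)$ expected calls to term $i$, for every $i$, where $\Lambda=\sum_j\sqrt{\kappa_j}$ (Theorem 3.4). Gradient, conjugate-gradient and proximal oracles may be mixed freely.

(ii) For every $G$, every randomized algorithm needs at least $\frac14\mathsf t_i\log(1/(5n\epsilon))$ such calls in high dimension, where $\mathsf t_i=1/\operatorname{artanh}(\kappa_i^{-1/2})\ge\sqrt{\kappa_i-1}$ (Theorem 4.1).

(iii) A variance-reduced algorithm attains the order $\mathsf t_i\log(1/\epsilon)$ for all values of $\kappa_i$ (Theorem 3.7). Thus, up to absolute constants and as $\epsilon\to0$, there is no trade-off between the oracles.

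Theorem 4.5 extends the characterization, up to one logarithm, to problems without strong convexity or smoothness.

Only oracle calls are counted. The algorithms use $G^{-1}$ or other functions of $G$, which may be expensive in general. For the problem of [23], the first algorithm requires no inversion (Corollary 4.7).

**Structure**: Section 2 fixes the oracle model. Section 3 contains the algorithms and their rates. Section 4 contains the lower bound, the singular case and the applications. A lemma on random orthogonal matrices is proved in Appendix A.

## 2 Preliminaries

**Notations.** We follow [4] for convex analysis. We write $\Gamma_0$ for the class of proper lower semicontinuous convex functions, $\star$ for conjugates and adjoints, and $\|y\|_M^2=\langle y\mid My\rangle$. The embedding of $\mathcal G_i$ into $\mathcal G$ is $E_i$, and $M_{ii}=E_i^\star ME_i$. We set $\varphi(y)=\sum_i\varphi_i(y_i)$. As $f_i$ ranges over its class, $\varphi_i$ ranges over $\Gamma_0(\mathcal G_i)$ [4, Theorem 18.15].

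**Assumptions.** Except in Section 4.2, $A$ and $G$ have bounded inverses. Then (1.2) has a unique solution $y^\dagger$, characterized by

$$v^\dagger:=-Gy^\dagger\in\partial\varphi(y^\dagger),\tag{2.1}$$

and $x^\dagger=-A^{-1}L^\star y^\dagger$ solves (1.1). The norm $\|\cdot\|_G$ measures both errors: if $x=-A^{-1}L^\star y$, then

$$\|y-y^\dagger\|_G^2=\|x-x^\dagger\|_A^2+\|y-y^\dagger\|_B^2.$$

**Definition 2.1** *A call to term $i$ with step $s>0$ at $u\in\mathcal G_i$ returns the unique pair $(\eta,\zeta)$ such that*

$$\zeta\in\partial\varphi_i(\eta),\qquad s\eta+\zeta=u,\tag{2.2}$$

*together with $\varphi_i(\eta)$. A free-step term may be called with any step. A fixed-step term may be called only with a prescribed step $s_i$.*

Since $\partial f_i^\star=\partial\varphi_i+\beta_i^{-1}\mathrm{Id}$, this definition covers the usual oracles.

- The step $s=1/\beta_i$ gives $\eta=\nabla f_i(u)$.
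- The step $s=1/\beta_i+t$ gives $u-t\eta=\operatorname{prox}_{tf_i}u$.
- The gradient of the conjugate of $f_i+\frac\alpha2\|\cdot\|^2$ is $\operatorname{prox}_{f_i/\alpha}(\cdot/\alpha)$, which corresponds to the fixed step $1/\beta_i+1/\alpha$.

**Definition 2.2** *Set $a_i=1/\|(G^{-1})_{ii}\|$ and $b_i=\|G_{ii}\|$. For a free-step term, set $s_i=\sqrt{a_ib_i}$. The local condition number of term $i$ is*

$$\kappa_i=\overline s_i/\underline s_i,\qquad\text{where }\ \underline s_i=\min\{a_i,s_i\},\quad\overline s_i=\max\{b_i,s_i\}.\tag{2.3}$$

*We also set $\Lambda=\sum_i\sqrt{\kappa_i}$ and $\mathsf t_i=1/\operatorname{artanh}(\kappa_i^{-1/2})$, with $\mathsf t_i=0$ if $\kappa_i=1$.*

Because $\|E_i^\star G^{-1/2}\|^2=1/a_i$ and $\|E_i^\star G^{1/2}\|^2=b_i$, these are the best constants in

$$a_i\|y_i\|^2\le\|y\|_G^2,\qquad\|(Gy)_i\|^2\le b_i\|y\|_G^2.\tag{2.4}$$

In particular, $1/\beta_i\le a_i\le b_i$. For a free-step term, $\kappa_i=b_i/a_i$. The only step that Section 3 uses for such a term is $s_i\ge1/\beta_i$, which is an ordinary evaluation of $f_i$. Finally, $\sinh(1/\mathsf t_i)=(\kappa_i-1)^{-1/2}$, and

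$$\sqrt{\kappa_i-1}\le\mathsf t_i\le\sqrt{\kappa_i}.\tag{2.5}$$

**Definition 2.3** *A structure consists of $G$, the type of each term and the prescribed steps. An instance is a family $\varphi_i\in\Gamma_0(\mathcal G_i)$. An algorithm knows the structure, and chooses its calls, its stopping time and its output $\overline y$ as measurable functions of the earlier answers and a random seed. We denote by $T_i$ its number of calls to term $i$. It is $\epsilon$-accurate if*

$$\mathsf E\|\overline y-y^\dagger\|_G^2\le\epsilon\|y^\dagger\|_G^2\quad\text{on every instance.}$$

*The structure of multiplicity $m$ is obtained by replacing $\mathcal G_i$ by $\mathcal G_i\otimes\mathbb R^m$ and $G$ by $G\otimes\mathrm{Id}$.*

Any other starting point reduces to $0$ by translation. The multiplicity does not affect $\kappa_i$ or our upper bounds. It plays the role of the dimension in the lower bounds, which rest on the following lemma.

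**Lemma 2.4** *Let $O$ be a Haar distributed orthogonal $d\times d$ matrix and let $\mathbf e\in\mathbb R^d$ be a unit vector. Let $\rho\in\left]0,1\right[$ and $(c_k)\in\ell^1(\mathbb Z)$ satisfy*

$$(\forall j\ge0)\qquad\sum_{|k|>j}c_k^2\ge\rho^{2j}/4.\tag{2.6}$$

*Set $t=\sum_kc_kO^k\mathbf e$. Consider a randomized procedure which, in each round, chooses $u,u'$ and receives $Ou$ and $O^\star u'$. Suppose that it stops after a random number $T$ of rounds and outputs $\overline t$. Then, as $d\to\infty$, uniformly over all procedures,*

$$\mathsf E\|t\|^2\to\sum_kc_k^2\qquad\text{and}\qquad\mathsf E\|\overline t-t\|^2\ge\tfrac14\rho^{2\mathsf ET}-o(1).$$

## 3 Algorithm and Convergence properties

### 3.1 Algorithm

The algorithms would like to call term $i$ with a step $\sigma_i$, which may differ from the available step $s_i$. We replace such a call by a *surrogate step*, which uses one actual call and a stored pair $(\eta,\zeta)$ in the graph of $\partial\varphi_i$.

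Set $\gamma_i=\max\{s_i/\sigma_i,\sigma_i/s_i\}$. Given an input $z\in\mathcal G_i$, we call the term with step $s_i$ at the point $u$ below, receive $(\eta^+,\zeta^+)$, and output $(\hat y,\hat v)$:

$$\begin{cases}u=\zeta+(z-\zeta)/\gamma_i,\quad\hat y=\eta^+,\quad\hat v=\zeta+\gamma_i(\zeta^+-\zeta),&\text{if }s_i\le\sigma_i,\\ u=z+(s_i-\sigma_i)\eta,\quad\hat y=\eta+\gamma_i(\eta^+-\eta),\quad\hat v=\zeta^+,&\text{if }s_i>\sigma_i.\end{cases}\tag{3.1}$$

In both cases, (2.2) gives

$$\sigma_i\hat y+\hat v=z.\tag{3.2}$$

The stored pair is initialized by a call with step $s_i$ at $u=0$.

**Algorithm 3.1** Set $\sigma_i=\sqrt{\underline s_i\overline s_i}$ and $y_0=0$. For $k=0,1,\dots$, iterate

▷ Step 1. Draw $i\in\{1,\dots,n\}$ with probability $\sqrt{\kappa_i}/\Lambda$, independently of the past.

▷ Step 2. Perform the surrogate step for term $i$ with input $\sigma_iy_{k,i}-(Gy_k)_i$. Denote its output by $(\hat y_i,\hat v_i)$, and replace the stored pair by $(\eta^+,\zeta^+)$.

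▷ Step 3. Update

$$y_{k+1}=y_k+\frac1{2\sqrt{\kappa_i}}\,(\mathrm{Id}+\sigma_iG^{-1})E_i(\hat y_i-y_{k,i}).\tag{3.3}$$

**Remark 3.2**

(i) For a free-step term, $\gamma_i=1$ and Step 2 is the usual proximal coordinate step $\hat y_i=\operatorname{prox}_{\varphi_i/\sigma_i}(y_{k,i}-(Gy_k)_i/\sigma_i)$. There is no momentum. The acceleration comes from combining the directions $E_i$ and $G^{-1}E_i$, which are exchanged by Fenchel duality.

(ii) The direction in (3.3) is a random block of the projection-contraction direction of He [12] and Solodov and Tseng [22], taken in the metric $G$.

(iii) The first line of (3.1) is close in spirit to the device of Lan and Zhou [15], who replace a dual proximal step by a gradient at an averaged point.

The next lemma shows that a surrogate step is monotone up to a telescoping term. To a stored pair of term $i$, associate

$$\psi_i=\begin{cases}\varphi_i^\star(\zeta)-\varphi_i^\star(v_i^\dagger)-\langle y_i^\dagger\mid\zeta-v_i^\dagger\rangle,&\text{if }s_i\le\sigma_i,\\ \varphi_i(\eta)-\varphi_i(y_i^\dagger)-\langle v_i^\dagger\mid\eta-y_i^\dagger\rangle,&\text{if }s_i>\sigma_i.\end{cases}$$

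This quantity is finite, and nonnegative by (2.1). Let $\psi_i^+$ be its value at $(\eta^+,\zeta^+)$.

**Lemma 3.3** *For every $\sigma_i>0$ and every input,*

$$\Delta_i:=\langle\hat y-y_i^\dagger\mid\hat v-v_i^\dagger\rangle\ge\psi_i+\gamma_i(\psi_i^+-\psi_i).\tag{3.4}$$

*The initial stored pair satisfies $\psi_i\le\kappa_i\|y^\dagger\|_G^2$.*

*Proof.* Suppose that $s_i\le\sigma_i$. As a function of $\zeta$, $\psi_i$ is convex, vanishes at $v_i^\dagger$, and has the subgradient $\eta^+-y_i^\dagger$ at $\zeta^+$. Hence

$$\langle\eta^+-y_i^\dagger\mid\zeta^+-v_i^\dagger\rangle\ge\psi_i^+,\qquad\langle\eta^+-y_i^\dagger\mid\zeta^+-\zeta\rangle\ge\psi_i^+-\psi_i.\tag{3.5}$$

Adding $\gamma_i-1$ times the second inequality to the first gives (3.4). If $s_i>\sigma_i$, exchange the roles of $(\eta,y_i^\dagger)$ and $(\zeta,v_i^\dagger)$.

In both cases, the first inequality of (3.5) holds for every pair in the graph. The initial pair satisfies $s_i\eta+\zeta=0$. Using $4\langle p\mid q\rangle\le\|p+q\|^2$ and (2.4), we get

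$$\psi_i\le\frac{\|s_iy_i^\dagger+v_i^\dagger\|^2}{4s_i}\le\frac14\Big(\sqrt{s_i/a_i}+\sqrt{b_i/s_i}\Big)^2\|y^\dagger\|_G^2\le\kappa_i\|y^\dagger\|_G^2.\qquad\square$$

### 3.2 Convergence properties

#### 3.2.1 Linear convergence

**Theorem 3.4** *The iterates of Algorithm 3.1 satisfy*

$$\mathsf E\|y_k-y^\dagger\|_G^2\le2\Lambda^2\,(1-1/\Lambda)^k\,\|y^\dagger\|_G^2,\tag{3.6}$$

*and converge strongly to $y^\dagger$ almost surely. For $\epsilon\in\left]0,1\right[$, the algorithm stopped at $k=\lceil\Lambda\log(2\Lambda^2/\epsilon)\rceil$ is $\epsilon$-accurate, and*

$$(\forall i)\qquad\mathsf ET_i\le2+\sqrt{\kappa_i}\,\log(2\Lambda^2/\epsilon).\tag{3.7}$$

*Proof.* Let $\mathsf E_k$ be the expectation conditional on the first $k$ iterations. For every $i$, let $(\hat y_i,\hat v_i)$, $\Delta_i$ and $\psi_i^+$ be the quantities that Step 2 would produce if $i$ were drawn. Set

$$e=y_k-y^\dagger,\qquad d=\hat y-y_k,\qquad\Sigma=\operatorname{diag}(\sigma_i\mathrm{Id}).$$

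We have $\hat y-y^\dagger=e+d$. By (3.2) and (2.1), $\hat v-v^\dagger=-Ge-\Sigma d$. Therefore

$$\langle e\mid(G+\Sigma)d\rangle+\|d\|_\Sigma^2=-\|e\|_G^2-\sum_i\Delta_i.\tag{3.8}$$

By the choice of $\sigma_i$, each of the numbers $b_i/\sigma_i$, $\sigma_i/a_i$ and $\gamma_i$ is at most $\sqrt{\kappa_i}$. It follows that

$$\|(\mathrm{Id}+\sigma_iG^{-1})E_id_i\|_G^2\le(b_i+2\sigma_i+\sigma_i^2/a_i)\|d_i\|^2\le4\sqrt{\kappa_i}\,\sigma_i\|d_i\|^2.$$

If $i$ is drawn, (3.3) thus gives

$$\|y_{k+1}-y^\dagger\|_G^2\le\|e\|_G^2+\frac1{\sqrt{\kappa_i}}\Big(\langle e\mid(G+\Sigma)E_id_i\rangle+\sigma_i\|d_i\|^2\Big).$$

Averaging over $i$ and using (3.8), we obtain

$$\mathsf E_k\|y_{k+1}-y^\dagger\|_G^2\le\Big(1-\frac1\Lambda\Big)\|e\|_G^2-\frac1\Lambda\sum_i\Delta_i.\tag{3.9}$$

Let $\psi_{k,i}$ be the value of $\psi_i$ before iteration $k$. By (3.4) and $\gamma_i\le\sqrt{\kappa_i}$,

$$\frac{\gamma_i}{\sqrt{\kappa_i}}\mathsf E_k\psi_{k+1,i}=\frac{\gamma_i}{\sqrt{\kappa_i}}\psi_{k,i}+\frac{\gamma_i}\Lambda(\psi_i^+-\psi_{k,i})\le\Big(1-\frac1\Lambda\Big)\frac{\gamma_i}{\sqrt{\kappa_i}}\psi_{k,i}+\frac{\Delta_i}\Lambda.\tag{3.10}$$

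Define the Lyapunov function

$$\mathcal L_k=\|y_k-y^\dagger\|_G^2+\sum_i\frac{\gamma_i}{\sqrt{\kappa_i}}\psi_{k,i}.$$

Adding (3.9) and the inequalities (3.10) gives $\mathsf E_k\mathcal L_{k+1}\le(1-1/\Lambda)\mathcal L_k$. By Lemma 3.3,

$$\mathcal L_0\le\Big(1+\sum_i\kappa_i\Big)\|y^\dagger\|_G^2\le2\Lambda^2\|y^\dagger\|_G^2.$$

This proves (3.6). Hence $\sum_k\|y_k-y^\dagger\|_G^2<+\infty$ almost surely. Finally, $\mathsf ET_i=1+k\sqrt{\kappa_i}/\Lambda$, which gives (3.7). □

For free-step terms, (3.9) only needs $\Delta_i\ge0$. Their subdifferentials may therefore be replaced by arbitrary maximally monotone operators.

#### 3.2.2 Weakly coupled terms

When $\kappa_i$ is close to $1$, as in a long finite sum, $\mathsf t_i\approx2/\log(4/(\kappa_i-1))$ is much smaller than $\sqrt{\kappa_i}$. To reach this order, we combine surrogate steps with stored estimates as in SAGA [9], and refresh each estimate on its own time scale. For a plain sum, a gain of this type is due to [11].

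In this subsection, we take

$$\sigma_i=s_i\ \text{ if }\kappa_i\le2,\qquad\sigma_i=\sqrt{\underline s_i\overline s_i}\ \text{ if }\kappa_i>2.$$

The change of variables $y_i\mapsto\sqrt{\sigma_i}\,y_i$ divides $a_i,b_i,s_i$ by $\sigma_i$ and preserves the accuracy criterion. We may therefore assume that $\sigma_i=1$ for all $i$.

By functional calculus, define

$$P=\tfrac12\big(\max\{G,G^{-1}\}-\mathrm{Id}\big)\succeq0,\qquad U=\operatorname{sign}(\mathrm{Id}-G),$$

with $\operatorname{sign}0=1$. The operator $U$ is an isometry. Checking separately the spectral values below and above $1$, we find

$$UP=(\mathrm{Id}-G)(\mathrm{Id}+G)^{-1}(\mathrm{Id}+P).\tag{3.11}$$

**Lemma 3.5** *For every $i$, $\|P_{ii}\|\le\sqrt{\kappa_i-1}$.*

*Proof.* The function $F(p)=4p^2/(1+2p)$ is convex and increasing on $[0,+\infty[$, and $F(P)=G+G^{-1}-2\,\mathrm{Id}$. Jensen's inequality for spectral measures gives

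$$F(\|P_{ii}\|)\le\overline s_i+1/\underline s_i-2.$$

If $\kappa_i\le2$, then $\underline s_i\le1\le\overline s_i$, and the right-hand side is at most $\kappa_i-1$. If $\kappa_i>2$, it equals $4(\kappa_i-1)/(2+2\sqrt{\kappa_i})$. In both cases it is at most $F(\sqrt{\kappa_i-1})$. □

If $\kappa_i=1$, then $PE_i=0$ and $GE_i=E_i$. Such a term is decoupled from the others, and its initial call returns $y_i^\dagger$. We discard these terms.

Set $N_i=\lfloor1/(16\tau\mathsf t_i)\rfloor$, where $\tau>0$ is so small that

$$\tau\|P\|\le1/4\qquad\text{and}\qquad(\forall i)\ \ N_i\log(1+\tau)\ge1/(17\mathsf t_i).\tag{3.12}$$

For each $i$, divide the iterations into consecutive *windows* of length $N_i$.

**Algorithm 3.6** Set $\omega_0=0\in\mathcal G$. At iteration $k$, let $(\hat y_{k,i},\hat v_{k,i})$ be the output of the surrogate step with input $(UP\omega_k)_i$ and the current stored pair. Set

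$$D_k=\hat y_k-\hat v_k-P\omega_k.$$

A block $D_{k,i}$ is computed only when it is needed below. All random choices are independent. Iterate

▷ Step 1. In each window of term $i$, one iteration $l$ is selected uniformly at random. Record $D_{l,i}$ at that iteration, without changing the stored pair. Let $q_{k,i}$ be the value recorded in the *preceding* window, with $q_{k,i}=0$ in the first window.

▷ Step 2. Activate each term $i$ with probability $1/N_i$. Set

$$\widehat D_{k,i}=\begin{cases}q_{k,i}+N_i(D_{k,i}-q_{k,i}),&\text{if }i\text{ is active},\\ q_{k,i},&\text{otherwise},\end{cases}$$

and replace the stored pair of each active term by $(\eta^+,\zeta^+)$.

▷ Step 3. Update $\omega_{k+1}=(\omega_k+\tau\widehat D_k)/(1+\tau)$.

After $K$ iterations, compute and return $\hat y_K$.

**Theorem 3.7** *There is a constant $c\ge1$, depending on the structure but not on its multiplicity, with the following property. For every $\epsilon\in\left]0,1\right[$, Algorithm 3.6 with $K=\lceil\log(c/\epsilon)/\log(1+\tau)\rceil$ is $\epsilon$-accurate, and*

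$$(\forall i)\qquad\mathsf ET_i\le5+34\,\mathsf t_i\log(c/\epsilon).\tag{3.13}$$

*Proof.* Set $\pi_i=\sqrt{\kappa_i-1}$. Set $M_i=\gamma_iN_i$ if $\kappa_i>2$, and $M_i=0$ otherwise. With $\lambda=1/\mathsf t_i$, we have $\tau N_i\le\lambda/16$ and

$$\lambda e^{\lambda/8}\le e^\lambda-1\le2\sinh\lambda=2/\pi_i.$$

Moreover, $\gamma_i\lambda\le\sqrt{\kappa_i}/\pi_i\le\sqrt2$ when $\kappa_i>2$. Consequently,

$$\tau N_i\pi_ie^{2\tau N_i}\le1/8\qquad\text{and}\qquad\tau M_i\le1.\tag{3.14}$$

Let $\omega^\dagger=(\mathrm{Id}+P)^{-1}(y^\dagger-v^\dagger)$. By (2.1) and (3.11), $UP\omega^\dagger=y^\dagger+v^\dagger$. Set $e_k=\omega_k-\omega^\dagger$ and $r_k=D_k-\omega^\dagger$. Then (3.2) and the definition of $D_k$ give

$$(\hat y_k-y^\dagger)+(\hat v_k-v^\dagger)=UPe_k,\qquad(\hat y_k-y^\dagger)-(\hat v_k-v^\dagger)=r_k+Pe_k.\tag{3.15}$$

Subtracting the squared norms, we obtain

$$2\langle Pe_k\mid r_k\rangle=-\|r_k\|^2-4\sum_i\Delta_i.$$

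Let $\mathsf E_k$ average over the activations at iteration $k$. The blocks of $\widehat D_k$ are conditionally independent, and $\mathsf E_k\widehat D_k=D_k$. Using Lemma 3.5 and (3.12), we get

$$\begin{aligned}(1+\tau)^2\mathsf E_k\|e_{k+1}\|_P^2&=\|e_k+\tau r_k\|_P^2+\tau^2\sum_i(N_i-1)\|D_{k,i}-q_{k,i}\|_{P_{ii}}^2\\&\le\|e_k\|_P^2-\tfrac34\tau\|r_k\|^2-4\tau\sum_i\Delta_i+S_k,\end{aligned}\tag{3.16}$$

where

$$S_k=2\tau^2\sum_iN_i\pi_i\big(\|r_{k,i}\|^2+\|q_{k,i}-\omega_i^\dagger\|^2\big).$$

We also have

$$M_i\,\mathsf E_k\psi_{k+1,i}\le\frac{M_i}{1+\tau}\psi_{k,i}+\Delta_i.\tag{3.17}$$

Indeed, if $\kappa_i\le2$, then $\gamma_i=1$ and $\Delta_i\ge0$ by (3.4). Otherwise, (3.4) bounds the left-hand side by $(M_i-1)\psi_{k,i}+\Delta_i$, and $\tau M_i\le1$ gives (3.17).

Define

$$\mathcal L_k=\|e_k\|_P^2+\frac{4\tau}{1+\tau}\sum_iM_i\psi_{k,i}.$$

By (3.16) and (3.17),

$$(1+\tau)\mathsf E_k\mathcal L_{k+1}\le\mathcal L_k-\tfrac34\tau\|r_k\|^2+S_k.\tag{3.18}$$

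The recording time in a window has no effect on the iterates of that window. Hence, after the first window, $\mathsf E\|q_{k,i}-\omega_i^\dagger\|^2$ is the average of $\mathsf E\|r_{l,i}\|^2$ over the iterations $l$ of the preceding window. Since $k-l\le2N_i$, we have, for every $J$,

$$\sum_{k\le J}(1+\tau)^k\mathsf E\|q_{k,i}-\omega_i^\dagger\|^2\le e^{2\tau N_i}\Big(N_i\|\omega_i^\dagger\|^2+\sum_{k\le J}(1+\tau)^k\mathsf E\|r_{k,i}\|^2\Big).$$

Multiply (3.18) by $(1+\tau)^k$, take expectations, sum over $k\le J$ and use (3.14). This yields

$$(1+\tau)^{J+1}\mathsf E\mathcal L_{J+1}+\frac\tau4\sum_{k\le J}(1+\tau)^k\mathsf E\|r_k\|^2\le\mathcal L_0+\frac\tau4\sum_iN_i\|\omega_i^\dagger\|^2.$$

By Lemma 3.3 and the definition of $\omega^\dagger$, the right-hand side is at most a structural constant times $\|y^\dagger\|_G^2$. By (3.15),

$$2(\hat y_K-y^\dagger)=r_K+(\mathrm{Id}+U)Pe_K,\qquad\text{and}\qquad\|Pe_K\|^2\le\|P\|\mathcal L_K.$$

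Therefore $\mathsf E\|\hat y_K-y^\dagger\|_G^2\le c(1+\tau)^{-K}\|y^\dagger\|_G^2$ for a suitable $c$.

Counting the initial call, the activations, the recordings and the final call gives $\mathsf ET_i\le3+2K/N_i$. Now (3.13) follows from (3.12). □

## 4 Complexity

### 4.1 A matching lower bound for every structure

The proof hides in each term a chain of the classical type [18], and takes a direct sum over the terms as in [15, 24]. To do this for a prescribed $G$, we use the other terms to expose term $i$ to both extreme curvatures $a_i$ and $b_i$.

**Theorem 4.1** *Fix a structure and $\epsilon\in\left]0,1/(5n)\right[$. For every sufficiently large multiplicity, there is a random instance on which every $\epsilon$-accurate algorithm satisfies*

$$(\forall i)\qquad\mathsf ET_i\ge\frac{\mathsf t_i}4\log\frac1{5n\epsilon}.\tag{4.1}$$

*The bound for term $i$ remains valid if all functions $\varphi_j$, $j\ne i$, are revealed.*

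*Proof.* Fix $i$ with $\kappa_i>1$. Choose unit vectors $\xi,\xi'\in\mathcal G_i$ such that

$$b=\langle\xi\mid G_{ii}\xi\rangle\qquad\text{and}\qquad a=1/\langle\xi'\mid(G^{-1})_{ii}\xi'\rangle$$

are as close as desired to $b_i$ and $a_i$. The vectors $\chi=E_i\xi/\sqrt b$ and $\chi'=\sqrt a\,G^{-1}E_i\xi'$ have $G$-norm one.

*Step 1: reduction to one function.* We work on two copies of $\mathcal G\otimes\mathbb R^d$, with variables $y$ and $y'$.

On the first copy, we use indicator functions to impose $y_j=0$ for $j\ne i$ and $y_i=\xi\otimes t$ with $t\in\mathbb R^d$. Then $y=\chi\otimes\sqrt b\,t$.

On the second copy, the functions $\varphi_j$, $j\neq i$, vanish, and $\varphi_i$ depends only on $t'=(\xi'^\star\otimes\mathrm{Id})y_i'$. For given $t'$, the minimum of $\|y'\|_G^2$ is $a\|t'\|^2$, attained at $y'=\chi'\otimes\sqrt a\,t'$.

Adding a function $\phi(t,t')$ to term $i$ reduces (1.2) to

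$$\underset{t,t'\in\mathbb R^d}{\text{minimize}}\ \ \frac b2\|t\|^2+\frac a2\|t'\|^2+\phi(t,t').\tag{4.2}$$

A call to term $i$ amounts to a call to $\phi$ with the same step. The other terms do not depend on $\phi$.

*Step 2: choice of $\phi$.* Let $O$ and $\mathbf e$ be as in Lemma 2.4. For distinct $p,q>0$, set

$$\rho=\frac{|\sqrt p-\sqrt q|}{\sqrt p+\sqrt q},\qquad\overline u=\sum_{k\in\mathbb Z}\rho^{|k|}O^k\mathbf e.$$

Since $\rho+\rho^{-1}=2(p+q)/|p-q|$, comparing coefficients gives

$$\big(2(p+q)\mathrm{Id}-|p-q|(O+O^\star)\big)\overline u=4\sqrt{pq}\,\mathbf e.\tag{4.3}$$

*Case 1: $a_i\le s_i\le b_i$.* This case includes all free-step terms. Take $(p,q)=(b,a)$. Let $\phi(t,t')=-2\sqrt{ab}\,\langle\mathbf e\mid t+t'\rangle$ on the subspace

$$\big\{\big((\mathrm{Id}-O)u,(\mathrm{Id}+O)u\big):u\in\mathbb R^d\big\},$$

and $\phi=+\infty$ elsewhere. For any step, a call to $\phi$ projects a known point $(r,r')$ onto this subspace. The projection is determined by

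$$4u=(r+r')+O^\star(r'-r),\qquad4Ou=O(r+r')+(r'-r),$$

so it costs one round of Lemma 2.4. The value of $\phi$ gives no further information.

By (4.3), the solution of (4.2) is $t=(\mathrm{Id}-O)\overline u$, $t'=(\mathrm{Id}+O)\overline u$. Let $\alpha=\sqrt b(1-\rho)=\sqrt a(1+\rho)$. In both $\sqrt b\,t$ and $\sqrt a\,t'$, the coefficient of $O^k\mathbf e$ has modulus $\alpha\rho^{k-1}$ for $k\ge1$ and $\alpha\rho^{|k|}$ for $k\le0$. In either copy, the indices $|k|>j$ thus carry at least a fraction $\rho^{2j}/4$ of the sum of the squared coefficients of both copies.

*Case 2: $s:=s_i<a_i$.* Take $(p,q)=(b,s)$ and

$$M=\tfrac12\mathrm{Id}-\tfrac14\operatorname{sign}(p-s)(O+O^\star),\qquad0\preceq M\preceq\mathrm{Id}.$$

Define a convex function $\phi_0$ by $\phi_0(Mu)=\frac s2\langle Mu\mid u-Mu\rangle$, and $\phi_0=+\infty$ outside the range of $M$. Set

$$\phi(t)=\phi_0(t-\alpha\mathbf e)+\alpha'\langle\mathbf e\mid t\rangle,\qquad\alpha=\frac{s-\sqrt{ps}}{p-s},\qquad\alpha'=-p\alpha-\sqrt{ps}.$$

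The graph of $\partial\phi$ consists of the pairs

$$\big(Mu+\alpha\mathbf e,\ s(u-Mu)+\alpha'\mathbf e\big),\qquad u\in\mathbb R^d.$$

A call with step $s$ at $r$ corresponds to the known vector $u=(r-(s\alpha+\alpha')\mathbf e)/s$. The answer, including the function value, requires only $Mu$, hence one round.

The optimality condition of (4.2) is $(s\,\mathrm{Id}+(p-s)M)u=\sqrt{ps}\,\mathbf e$. By (4.3), $u=\overline u$, and so

$$t=-\frac s{p-s}(\overline u-\mathbf e),\qquad t'=0.$$

The indices $|k|>j$ carry the fraction $\rho^{2j}$ of the sum of the squared coefficients.

*Case 3: $s_i>b_i$.* Repeat Case 2 with $(p,q)=(a,s_i)$ and the variable $t'$.

In all three cases, $\rho$ is as close as desired to

$$\frac{\sqrt{\kappa_i}-1}{\sqrt{\kappa_i}+1}=e^{-2/\mathsf t_i}.\tag{4.4}$$

Multiplying $\mathbf e$ by a constant in the definition of $\phi$, we normalize the sum of all squared coefficients to $1$. On one of the copies, the solution is then $\chi\otimes\sum_kc_kO^k\mathbf e$ or $\chi'\otimes\sum_kc_kO^k\mathbf e$, where $(c_k)$ satisfies (2.6).

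*Step 3: direct sum.* Carry out this construction for every $i$ with $\kappa_i>1$, on separate copies, with independent matrices $O_i$ and parameters $\rho_i$. Any multiplicity $m\ge2nd$ suffices, the functions being independent of the unused coordinates. By Lemma 2.4, $\mathsf E\|y^\dagger\|_G^2\le n+o(1)$.

Only $\varphi_i$ depends on $O_i$. Regard the other matrices as part of the seed, and project the output $G$-orthogonally onto $\chi\otimes\mathbb R^d$, or $\chi'\otimes\mathbb R^d$, in the copy carrying the chain of term $i$. This produces a procedure as in Lemma 2.4 with $T_i$ rounds. Hence

$$\tfrac14\rho_i^{2\mathsf ET_i}-o(1)\le\mathsf E\|\overline y-y^\dagger\|_G^2\le\epsilon(n+o(1)).$$

For large $d$, we get $\rho_i^{2\mathsf ET_i}\le\frac92n\epsilon$. In view of (4.4), this implies (4.1) once $\xi$ and $\xi'$ are chosen well enough. □

The main result follows from Theorems 3.4, 3.7 and 4.1.

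**Corollary 4.2** *Fix a structure and prices $\mathsf w_i\ge0$. Let $\mathcal C(\epsilon)$ be the supremum, over all multiplicities, of the least worst-case cost $\sum_i\mathsf w_i\mathsf ET_i$ of an $\epsilon$-accurate algorithm. Then*

$$\frac14\sum_i\mathsf w_i\mathsf t_i\le\liminf_{\epsilon\to0}\frac{\mathcal C(\epsilon)}{\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{\mathcal C(\epsilon)}{\log(1/\epsilon)}\le\min\Big\{34\sum_i\mathsf w_i\mathsf t_i,\ \sum_i\mathsf w_i\sqrt{\kappa_i}\Big\}.$$

*The algorithms that attain the upper bounds do not depend on the prices.*

**Remark 4.3** Suppose that only $\Pi y^\dagger$ is requested, for a bounded linear operator $\Pi$. Step 3 applies with $\Pi\chi$ or $\Pi\chi'$ in place of the vector carrying the chain. Provided this image stays bounded away from zero, only the constant inside the logarithm changes. In Case 1, either of the two vectors may be used.

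**Example 4.4** Suppose that all terms are free-step. If $\operatorname{diag}(\delta_i\mathrm{Id})\preceq G$, then $\delta_i\le a_i$, so $\Lambda$ never exceeds the sum in (1.3). Moreover, $\Lambda$ is unchanged when (1.2) is replaced by its dual, which has the operator $G^{-1}$.

The gain over both formulations can be polynomial. Let $n$ be even, let $u,w\in\mathbb R^n$ be orthogonal vectors with entries $\pm n^{-1/2}$, and set

$$G=\mathrm{Id}+(n-1)uu^\top-(1-1/n)ww^\top.$$

The inverse is obtained by exchanging $u$ and $w$. Thus $1\le G_{ii}=(G^{-1})_{ii}<2$ and $\Lambda<2n$. On the other hand, testing $\operatorname{diag}(\delta_i)\preceq G$ on $w$ gives $\sum_i\delta_i\le1$. The sum in (1.3) is therefore at least $n^{3/2}$ for every choice of the $\delta_i$, and the same holds for $G^{-1}$.

### 4.2 The singular case

We now assume only that $A+L^\star L$ is invertible. In particular, $A=0$ and $\beta_i=+\infty$ are allowed. The optimality conditions of Problem 1.1 are

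$$Ax+L^\star y=0,\qquad v=Lx-By,\qquad v\in\partial\varphi(y).\tag{4.5}$$

For each $w\in\mathcal G$, exactly one triple satisfies the two linear equations and $y-v=w$. With $Q=(\mathrm{Id}+B)^{-1}$, it is given by

$$(A+L^\star QL)x=-L^\star Qw,\qquad y=Q(w+Lx).$$

These formulas show that $C\colon w\mapsto y+v$ is self-adjoint. It is nonexpansive because $\langle y\mid v\rangle=-\|x\|_A^2-\|y\|_B^2\le0$.

Set $R=2\operatorname{prox}_\varphi-\mathrm{Id}$. Then $w-RCw=2(y-\operatorname{prox}_\varphi(y+v))$, so the solutions of (4.5) correspond to the fixed points of $RC$. We say that an algorithm with output $\overline w$ *has residual $\epsilon$* if

$$\mathsf E\|\overline w-RC\overline w\|^2\le\epsilon^2\|w^\dagger\|^2$$

for every solvable instance and every fixed point $w^\dagger$. The oracles are those of Definition 2.1.

For $\delta\in\left]0,1\right[$, define

$$\vartheta=\frac{1-\delta}{1+\delta},\qquad G_\delta=(\mathrm{Id}-\vartheta C)(\mathrm{Id}+\vartheta C)^{-1},\qquad\mathsf m_\delta(s)=\frac{s+\delta}{1+\delta s}.$$

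Let $\kappa_i(\delta)$ be the local condition numbers of the structure with operator $G_\delta$ and prescribed steps $\mathsf m_\delta(s_i)$.

**Theorem 4.5** *Let $\epsilon\in\left]0,1/2\right[$ be such that all prescribed steps lie in $[2\epsilon,1/(2\epsilon)]$.*

(i) *There is an algorithm with residual $\epsilon$ such that, with an absolute implied constant,*

$$(\forall i)\qquad\mathsf ET_i=\mathcal O\big(\sqrt{\kappa_i(2\epsilon)}\,\log(n/\epsilon)\big).$$

(ii) *Let $\mathsf w_i\ge0$. Suppose that, for every multiplicity, some algorithm with residual $\epsilon$ satisfies $\sum_i\mathsf w_i\mathsf ET_i\le W$ on all solvable instances. Then*

$$W\ge\frac13\sum_i\mathsf w_i\sqrt{\kappa_i(2\epsilon)-1}.$$

*Proof.* Let $y_\delta$ solve (1.2) with the operator $G_\delta$. By (2.1), $w_\delta=(\mathrm{Id}+G_\delta)y_\delta$ is the fixed point of $w\mapsto R(\vartheta Cw)$. Since $\delta\,\mathrm{Id}\preceq G_\delta\preceq\delta^{-1}\mathrm{Id}$,

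$$4\|y\|_{G_\delta}^2\le\|(\mathrm{Id}+G_\delta)y\|^2\le(4/\delta)\|y\|_{G_\delta}^2.\tag{4.6}$$

(i) Take $\delta=\epsilon/8$. By nonexpansiveness,

$$\|w_\delta-w^\dagger\|\le\vartheta\|w_\delta-w^\dagger\|+(1-\vartheta)\|w^\dagger\|.$$

Hence $\|w_\delta\|\le2\|w^\dagger\|$ and

$$\|w_\delta-RCw_\delta\|\le(1-\vartheta)\|w_\delta\|\le\epsilon\|w^\dagger\|/2.$$

Run Algorithm 3.1 with the operator $G_\delta$, the true prescribed steps and the accuracy $\delta\epsilon^2/64$. Let $\overline y$ be its output and set $\overline w=(\mathrm{Id}+G_\delta)\overline y$. By (4.6), $\mathsf E\|\overline w-w_\delta\|^2\le\epsilon^2\|w^\dagger\|^2/16$. Since $\mathrm{Id}-RC$ is $2$-Lipschitz, the algorithm has residual $\epsilon$.

It remains to count the calls. The operator $G_\delta$ is obtained from $C$ by the function $c\mapsto\mathsf m_\delta((1-c)/(1+c))$. On $[0,+\infty]$, the functions $\mathsf m_{\epsilon/8}$ and $\mathsf m_{2\epsilon}$ differ by a factor of at most $16$. A prescribed step $s_i$ differs from $\mathsf m_{2\epsilon}(s_i)$ by a factor of at most $2$. The local condition numbers of this run are therefore at most $256\,\kappa_i(2\epsilon)$. They are also at most $\delta^{-2}$, so $\Lambda\le n/\delta$. The claim follows from (3.7).

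(ii) Take $\delta=2\epsilon$, and consider an instance of the structure with operator $G_\delta$ and prescribed steps $\mathsf m_\delta(s_i)$. For a known point $\overline w$, define

$$R'(z)=R(\tilde z)-\overline w,\qquad\tilde z=\vartheta(z+C\overline w).$$

The map $R$ is the gradient of $\Phi(z)=\frac12\|z\|^2-2\varphi(\eta)-\|z-\eta\|^2$, where $\eta=\operatorname{prox}_\varphi z$. Thus $R'$ is the gradient of $\vartheta^{-1}\Phi(\tilde z)-\langle\overline w\mid z\rangle$. It is also nonexpansive and block-separable.

By Moreau's theorem [17], a nonexpansive gradient of a convex function is a proximity operator. Applying it to $(\mathrm{Id}+R')/2$, we obtain an instance $\varphi'$ with $R'=2\operatorname{prox}_{\varphi'}-\mathrm{Id}$.

A call to $\varphi_i'$ with step $s$ finds the pair $(z_i,R_i'z_i)$ for which $z_i+\frac{s-1}{s+1}R_i'z_i$ has a prescribed value. Since

$$\vartheta\,\frac{s-1}{s+1}=\frac{\mathsf m_\delta(s)-1}{\mathsf m_\delta(s)+1},$$

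it can be answered by one call to $\varphi_i$ with step $\mathsf m_\delta(s)$. The function value follows from the formulas for the potentials.

The map $R'C$ is a $\vartheta$-contraction with fixed point $w_\delta-\overline w$, and $1-\vartheta\ge2\epsilon$. Running the given algorithm on $\varphi'$ and adding its output to $\overline w$ therefore divides the mean square distance to $w_\delta$ by at least $4$.

Start from $0$ and repeat this $J$ times. By (4.6), the result is a $(4^{-J}/\delta)$-accurate algorithm of cost at most $JW$. For large $J$, Theorem 4.1 and (2.5) give

$$JW\ge\frac14\log\Big(\frac{4^J\delta}{5n}\Big)\sum_i\mathsf w_i\sqrt{\kappa_i(\delta)-1}.$$

Let $J\to\infty$ and use $(\log4)/4>1/3$. □

The two bounds match up to the logarithm when $\kappa_i(2\epsilon)\ge2$. For the remaining terms, the upper bound is itself logarithmic.

**Example 4.6** Let $V$ be a nonzero subspace of $\mathbb R^n$ with orthogonal projector $P_V$, and set $l_i=(P_V)_{ii}$. Consider the minimization of $\sum_if_i(x_i)$ over $V\otimes\mathbb R^m$, with arbitrary $f_i\in\Gamma_0$ and proximal oracles. Here $G_\delta=\delta^{-1}P_V+\delta(\mathrm{Id}-P_V)$, so

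$$\kappa_i(\delta)-1=l_i(1-l_i)(\delta^{-1}-\delta)^2.$$

Up to logarithms, term $i$ costs $1+\sqrt{l_i(1-l_i)}/\epsilon$ calls. A sum has $l_i=1/n$ and an infimal convolution has $l_i=1-1/n$, so their complexities coincide. For penalties on differences along the edges of a graph, $l_i$ is the effective resistance of edge $i$.

### 4.3 The doubly stochastic saddle point problem

The problem of [23] is to minimize

$$f(x)+\frac1{n_p}\sum_{i=1}^{n_p}h_i(x)+(\ell\,\square\,g)(L_0x),\qquad\ell^\star=\frac1{n_d}\sum_{j=1}^{n_d}\ell_j^\star.\tag{4.7}$$

All functions are closed, proper and convex, and $\nabla h_i$ and $\nabla\ell_j^\star$ are Lipschitz with constants $\mu_i,\nu_j>0$. As in the complexity analysis of [23], $f$ and $g^\star$ are strongly convex with constants $\theta_1,\theta_2>0$. Set

$$\mu_i'=\mu_i/n_p,\qquad\nu_j'=\nu_j/n_d,\qquad\overline\mu=\sum_i\mu_i',\qquad\overline\nu=\sum_j\nu_j'.$$

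**Corollary 4.7** *Theorems 3.4, 3.7 and 4.1 apply to (4.7) with the following local condition numbers.*

| Oracle | Local condition number |
|---|---|
| $\nabla h_i$ | $1+\mu_i/(n_p\theta_1)$ |
| $\nabla\ell_j^\star$ | $1+\nu_j/(n_d\theta_2)$ |
| $\operatorname{prox}$ of $f$ | $1+\overline\mu/\theta_1+\Vert L_0\Vert^2/(\theta_1\theta_2)$ |
| $\operatorname{prox}$ of $g^\star$ | $1+\overline\nu/\theta_2+\Vert L_0\Vert^2/(\theta_1\theta_2)$ |

*Algorithm 3.1 solves no linear system, and applies $L_0$ and $L_0^\star$ only when it draws $f$ or $g$.*

*Proof.* The function $\ell$ is the infimal convolution of the $1/\nu_j'$-strongly convex functions $\ell_j'=(\ell_j^\star/n_d)^\star$. Hence (4.7) amounts to minimizing

$$f(x)+\frac1{n_p}\sum_ih_i(x)+\sum_j\ell_j'(u_j)+g\Big(L_0x-\sum_ju_j\Big)$$

over $(x,u)$. Move $\frac{\theta_1}2\|x\|^2+\sum_j\|u_j\|^2/(2\nu_j')$ into the quadratic part of (1.1). The terms coming from $h_i$ and $g$ have smoothness constants $\mu_i'$ and $1/\theta_2$. Those coming from $h_i$ and $\ell_j$ have the fixed steps $1/\mu_i'$ and $\nu_j'$.

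Write $p_i=y_{h_i}$ and $v=y_g$. The primal point associated with $y$ is

$$x=-\frac1{\theta_1}\Big(y_f+\sum_ip_i+L_0^\star v\Big),\qquad u_j=\nu_j'(v-y_{\ell_j}),\tag{4.8}$$

and

$$(Gy)_f=-x,\quad(Gy)_{\ell_j}=-u_j,\quad(Gy)_{h_i}=\frac{p_i}{\mu_i'}-x,\quad(Gy)_g=\theta_2v-L_0x+\sum_ju_j.\tag{4.9}$$

These equations are triangular, so $G^{-1}$ is obtained by substitution. In the order $h_i,\ell_j,f,g$, the diagonal blocks are

$$\begin{aligned}G:&\quad\frac1{\mu_i'}+\frac1{\theta_1},\qquad\nu_j',\qquad\frac1{\theta_1},\qquad\theta_2+\overline\nu+\frac{L_0L_0^\star}{\theta_1};\\ G^{-1}:&\quad\mu_i',\qquad\frac1{\nu_j'}+\frac1{\theta_2},\qquad\theta_1+\overline\mu+\frac{L_0^\star L_0}{\theta_2},\qquad\frac1{\theta_2}.\end{aligned}$$

The table follows from (2.3). The step used for $f-\frac{\theta_1}2\|\cdot\|^2$ is below $1/\theta_1$, and the step used for $g$ is above $\theta_2$. Both calls are therefore ordinary proximal evaluations of $f$ and $g^\star$.

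Finally, store the iterates in the coordinates $(x,u,p,v)$. By (4.8) and (4.9), an iteration drawing $h_i$ reads and changes only $(p_i,x)$, and an iteration drawing $\ell_j$ reads and changes only $(u_j,v)$. Neither uses $L_0$ or $L_0^\star$. □

**Remark 4.8** By Remark 4.3, the lower bounds hold even if only the saddle point $(x^\dagger,y_g^\dagger)$ is requested. One uses $\chi'$ for the terms $\ell_j$ and $\chi$ for the others.

Suppose that $n_p=n_d=N$, $\mu_i=\nu_j=\mu$ and $\theta_1=\theta_2=\theta$. For every $L_0$, the optimal number of gradient calls as $\epsilon\to0$ has the order

$$\frac{N\log(1/\epsilon)}{\operatorname{arsinh}\sqrt{N\theta/\mu}}.$$

This is of order $\sqrt{N\mu/\theta}\,\log(1/\epsilon)$ when $\mu/\theta\ge N$. The estimate $(N+\mu/\theta)\log(1/\epsilon)$ of [23] thus has the optimal order only when $\mu/\theta$ and $N$ are comparable.

## 5 Conclusion

For a linearly coupled convex problem, the dimension-free cost of each oracle is determined by two diagonal blocks, one of $G$ and one of $G^{-1}$, together with the available step. A stochastic algorithm attains all these costs at once, up to absolute constants. Knowing all the other functions therefore does not reduce the order of the cost of any given term.

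Two questions remain open. The first is whether the logarithmic gap in Theorem 4.5 can be closed. The second is how many products with $G$ are needed to retain the optimal oracle counts when $G^{-1}$ is not available.

## Appendix A. Proof of Lemma 2.4

The use of rotational invariance to control adaptive matrix-vector queries is known; see, for instance, [6]. We give a direct argument for the statement needed here.

By averaging over the seed and applying Jensen's inequality, it suffices to prove

$$\mathsf E\|\overline t-t\|^2\ge\tfrac14\mathsf E\rho^{2T}-o(1)$$

uniformly over deterministic procedures. Fix an arbitrary such procedure for each $d$. Write $X\approx0$ if $\mathsf E\|X\|^2\to0$ as $d\to\infty$. Only a bounded number of rounds is considered at a time.

*Conditional distribution.* Split each round into a forward query to $O$ and a backward query to $O^\star$. After $j$ queries, $O$ is known on the span $V_j$ of the forward queries and the backward answers. Set

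$$K_j=\mathbb R\mathbf e+V_j+OV_j,$$

and let $\mathcal F_j$ denote the history. By Gram–Schmidt, we may assume that each forward query is a unit vector orthogonal to $V_j$, and each backward query is a unit vector orthogonal to $OV_j$. Redundant queries are replaced by new ones, and querying continues after the procedure has stopped. These changes only add information.

By induction and invariance of the Haar measure, given $\mathcal F_j$, the restriction of $O$ to $V_j^\perp$ is a uniformly distributed isometry onto $(OV_j)^\perp$. This has two consequences.

(a) The answer $g$ to the next query $u$ is uniform on the unit sphere of a subspace of dimension $d-j$. Thus $P_{K_j+\mathbb Ru}\,g\approx0$, where $P_K$ denotes the orthogonal projector onto $K$.

(b) If $u$ is $\mathcal F_j$-measurable and uniformly bounded, then $\langle u\mid(\mathrm{Id}-P_{K_j})O^k\mathbf e\rangle\approx0$ for every $k$. Indeed, let $\Theta$ be orthogonal and fix $K_j$ pointwise. Then $\Theta O\Theta^\star$ has the same conditional law as $O$, and $(\Theta O\Theta^\star)^k\mathbf e=\Theta O^k\mathbf e$. Hence $(\mathrm{Id}-P_{K_j})O^k\mathbf e$ is conditionally isotropic in $K_j^\perp$.

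*Near orthogonality.* Consider first the procedure which makes the forward queries $\mathbf e,O\mathbf e,\dots$ in turn. For it, $V_j=\operatorname{span}\{\mathbf e,\dots,O^{j-1}\mathbf e\}$ and $K_j=V_{j+1}$. If $P_{V_j}O^j\mathbf e\approx0$, then $O^{j+1}\mathbf e-g\approx0$, where $g$ is the answer to the next normalized query. By (a), $P_{V_{j+1}}O^{j+1}\mathbf e\approx0$. By induction from $V_0=\{0\}$, and by orthogonality of $O$,

$$\langle O^k\mathbf e\mid O^l\mathbf e\rangle\approx0\qquad(k\ne l).\tag{A.1}$$

Since $(c_k)$ is absolutely summable, this gives $\mathsf E\|t\|^2\to\sum_kc_k^2$.

*Progress of an arbitrary procedure.* We claim that, after $p$ forward and $q$ backward queries, with $j=p+q$,

$$P_{K_j}O^k\mathbf e\approx0\qquad(k\notin[-q,p]).\tag{A.2}$$

By (b), this implies

$$\langle u\mid O^k\mathbf e\rangle\approx0\qquad(k\notin[-q,p])\tag{A.3}$$

for every uniformly bounded $\mathcal F_j$-measurable vector $u$.

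For $j=0$, the claim is (A.1). Suppose that the next query $u$ is forward, with answer $g=Ou$, and let $k\notin[-q,p+1]$. Neither $k$ nor $k-1$ lies in $[-q,p]$. With $K'=K_j+\mathbb Ru$, (A.3) gives

$$P_{K'}O^k\mathbf e\approx0,\qquad\langle g\mid O^k\mathbf e\rangle=\langle u\mid O^{k-1}\mathbf e\rangle\approx0.$$

Now $K_{j+1}=K'+\mathbb Rg$, $\|g\|=1$, and $P_{K'}g\approx0$ by (a). Hence $P_{K_{j+1}}O^k\mathbf e\approx0$. Backward queries are treated symmetrically, and (A.2) follows.

*The error.* Projecting $\overline t$ onto the ball of radius $\sum_k|c_k|$ does not increase the error, so we may assume that $\overline t$ lies in this ball. Fix $j$ and set $t^>=\sum_{|k|>j}c_kO^k\mathbf e$. We have

$$\|\overline t-t\|^2\ge2\langle t-\overline t\mid t^>\rangle-\|t^>\|^2.$$

The vector $\mathbf 1_{\{T=j\}}\overline t$ is determined by the first $j$ rounds. By (A.3), (A.1) and (2.6),

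$$\mathsf E\big[\mathbf 1_{\{T=j\}}\|\overline t-t\|^2\big]\ge\mathbb P(T=j)\sum_{|k|>j}c_k^2-o(1)\ge\tfrac14\,\mathbb P(T=j)\,\rho^{2j}-o(1).$$

Summing over $j\le J$ gives

$$\mathsf E\|\overline t-t\|^2\ge\tfrac14\big(\mathsf E\rho^{2T}-\rho^{2J}\big)-o(1).$$

Since $J$ and the sequence of procedures are arbitrary, the lemma follows. □
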